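# A short proof of the coverage formula for the $2^{d-1}$ design in a cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge 2$ and $0\le\delta\le 1$, and let $\mathbb D_{n,\delta}$ be the design of the $n=2^{d-1}$ points $(\pm\delta,\ldots,\pm\delta)$ with an even number of minus signs. Noonan and Zhigljavsky expressed the proportion of $[-1,1]^d$ covered by the balls of radius $r$ around these points through the proportions covered by single balls. They did so by determining the Voronoi cells of the design and integrating over their pieces. We prove the same formula, for all $r\ge0$, without Voronoi cells and without separating ranges of $r$. The proof uses one elementary identity for the distance to the design, a form of Wagner's decoding rule for the parity-check code. The identity also gives short proofs of their results on the quantization error, on bounds for the coverage and on large dimensions, and it gives the exact covering radius.

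## 1 Introduction

### 1.1 Main notation

- $\|\cdot\|$ is the Euclidean norm;
- a bold symbol $\boldsymbol a$ is the vector with all components equal to $a$, its dimension being clear from the context;
- $\mathbb Z_n=\{Z_1,\ldots,Z_n\}$ is a design of $n$ points of $\mathbb R^d$, not necessarily distinct;
- $\varrho(X,\mathbb Z_n)=\min_j\|X-Z_j\|$ is the distance from $X$ to the design;
- $C_{k,Z,r}=2^{-k}\,\mathrm{vol}\{Y\in[-1,1]^k:\|Y-Z\|\le r\}$ is the share of $[-1,1]^k$ lying in one ball, whose centre $Z\in\mathbb R^k$ is arbitrary.

### 1.2 Main problems of interest

Let $X$ be uniformly distributed on $[-1,1]^d$. Both characteristics considered below are determined by the distribution of $\varrho(X,\mathbb Z_n)$.

**1. Quantization error.** The mean squared error and its normalised version are
$$
\theta(\mathbb Z_n)=\mathbb E\,\varrho^2(X,\mathbb Z_n),\qquad Q_d(\mathbb Z_n)=\frac{n^{2/d}}{4d}\,\theta(\mathbb Z_n).
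$$

**2. Weak covering.** The balls of radius $r$ around the design points cover the proportion
$$
C_d(\mathbb Z_n,r)=\mathbb P\{\varrho(X,\mathbb Z_n)\le r\}
$$
of the cube. This is a continuous function of $r$, as spheres have zero volume. For $0\le\gamma<1$, let $r_{1-\gamma}(\mathbb Z_n)$ be the least $r$ at which it equals $1-\gamma$, and put
$$
R_{1-\gamma}(\mathbb Z_n)=\frac{n^{1/d}}{2\sqrt d}\,r_{1-\gamma}(\mathbb Z_n).
$$
Since $\varrho(\cdot,\mathbb Z_n)$ is continuous, its maximum over the cube is $r_1(\mathbb Z_n)$, the covering radius.

### 1.3 The design of main interest

Throughout the paper $d\ge2$, $0\le\delta\le1$ and $n=2^{d-1}$.

**Design $\mathbb D_{n,\delta}$:** *the points $\delta\varepsilon$, where $\varepsilon\in\{-1,1\}^d$ and $\varepsilon_1\cdots\varepsilon_d=1$.*

This design performed very well in the numerical comparisons of [2, 3], which led Noonan and Zhigljavsky to study it theoretically in [1]. The survey [4] discusses their findings, and [5] is a recent study of quantization by fractional factorial designs. The main theorem of [1] (Theorem 3 there; we use the numbering of the arXiv version) is an exact formula for $C_d(\mathbb D_{n,\delta},r)$.

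The proof in [1], which is the only earlier one known to us, has three stages. First, the Voronoi cell of $\boldsymbol\delta$ is shown to be a unit cube with $d$ pyramids attached. Second, congruence of the cells reduces the coverage of the cube to the coverage of one cell. Third, a ball is intersected with the pieces of that cell, in three ranges of $r$.

In coding theory, $\mathbb D_{n,\delta}$ is the single-parity-check code. Its nearest point to a given vector is found by *Wagner's rule*: take the signs of the coordinates and, if their parity is wrong, reverse the sign at a coordinate of least absolute value. The rule is described in [6]; see [7] for its history and [8] for the analogous rule for the checkerboard lattice. Lemma 1 below is this classical rule written as a formula, and we include its proof. Our contribution is the observation that, applied to a uniform random point, it replaces the geometric part of [1].

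### 1.4 Structure of the paper and the main results

In Section 2 we prove Lemma 1 and take expectations in it to obtain the quantization error (Theorem 1). Section 3 contains the coverage formula (Theorem 2), two bounds for the coverage (Lemma 2), and the covering radius together with the limits as $d\to\infty$ (Theorem 3). These three statements are proved in Appendices A–C.

The main result is the new proof of Theorem 2. It consists of Lemma 1 and Appendix A, and uses nothing else from this paper or from the cited ones.

## 2 Quantization

### 2.1 The distance to $\mathbb D_{n,\delta}$

For $X=(x_1,\ldots,x_d)$, write $x_i=s_iu_i$ with $u_i=|x_i|$ and $s_i=\pm1$, taking $s_i=1$ if $x_i=0$. Put
$$
U=(u_1,\ldots,u_d),\qquad m=\min_i u_i,\qquad b=\tfrac12(1-s_1\cdots s_d)\in\{0,1\}.
$$

**Lemma 1.** *For every $X\in\mathbb R^d$,*
$$
\varrho^2(X,\mathbb D_{n,\delta})=\|U-\boldsymbol\delta\|^2+4\delta\, b\, m. \tag{1}
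$$
*If $X$ is uniform on $[-1,1]^d$, then $U$ is uniform on $[0,1]^d$, and $b$ is uniform on $\{0,1\}$ and independent of $U$.*

**Proof.** For $\varepsilon\in\{-1,1\}^d$, let $I=\{i:\varepsilon_i\ne s_i\}$. Since $(u+\delta)^2=(u-\delta)^2+4\delta u$,
$$
\|X-\delta\varepsilon\|^2=\|U-\boldsymbol\delta\|^2+4\delta\sum_{i\in I}u_i. \tag{2}
$$
The condition $\varepsilon_1\cdots\varepsilon_d=1$ says that $|I|\equiv b \pmod 2$. Among sets $I$ of even size, the least value of the sum is $0$, attained at $I=\emptyset$. Among sets of odd size it is $m$, attained at a singleton. This proves (1).

For uniform $X$, the $s_i$ are independent fair signs, the $u_i$ are independent and uniform on $[0,1]$, and the two families are independent. This gives the second claim. $\square$

### 2.2 Explicit formulae for the quantization error

**Theorem 1** ([1, Theorem 2])**.** *For $d\ge2$ and $0\le\delta\le1$,*
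$$
\theta(\mathbb D_{n,\delta})=d\Big(\delta^2-\delta+\frac13\Big)+\frac{2\delta}{d+1},\qquad
Q_d(\mathbb D_{n,\delta})=2^{-2/d}\Big(\delta^2-\delta+\frac13+\frac{2\delta}{d(d+1)}\Big).
$$

**Proof.** Take expectations in (1). We have $\mathbb E(u_i-\delta)^2=\delta^2-\delta+\frac13$ and, by independence,
$$
\mathbb E(bm)=\frac12\int_0^1\mathbb P\{m>t\}\,dt=\frac12\int_0^1(1-t)^d\,dt=\frac1{2(d+1)}.
$$
The second formula follows from $n^{2/d}/4=2^{-2/d}$. $\square$

We add two remarks.

1. Both expressions are quadratic in $\delta$ and are least at $\delta^*=\frac12-\frac1{d(d+1)}$, as found in [1, Corollary 1].

2. The Voronoi cells are not needed in this paper, but for $\delta>0$ they can be read from (1) and (2). The point $\boldsymbol\delta$ is a nearest design point to $X$ exactly when $\sum_{i:\,x_i<0}u_i=bm$. This holds if and only if $X$ has no negative coordinate, or has just one and its absolute value is $m$. These are the cube and the $d$ pyramids of [1, Theorem 1].

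## 3 Closed-form expression for the coverage area and related results

### 3.1 Expressing $C_d(\mathbb D_{n,\delta},r)$ through single balls

**Theorem 2** ([1, Theorem 3])**.** *Let $d\ge2$, $0\le\delta\le1$ and $r\ge0$, and put $\tau=\min\{1,\max\{0,r-\delta\}\}$. Then*
$$
C_d(\mathbb D_{n,\delta},r)=\frac12\left[C_{d,\,\boldsymbol{2\delta-1},\,2r}+d\int_0^{\tau}C_{d-1,\,\boldsymbol z(t),\,h(t)}\,(1-t)^{d-1}\,dt\right], \tag{3}
$$
*where*
$$
z(t)=\frac{2\delta-1-t}{1-t},\qquad h(t)=\frac{2\sqrt{r^2-(t+\delta)^2}}{1-t}.
$$

See Appendix A for the proof.

In the ranges $r\le\delta$, $\ \delta\le r\le1+\delta$ and $r\ge1+\delta$ we have $\tau=0$, $\tau=r-\delta$ and $\tau=1$ respectively. Thus (3) is exactly the set of three formulas (27)–(29) of [1].

Each part of (3) has a meaning in terms of (1). The factor $\frac12$ and the two summands come from the two values of $b$. The variable $t$ is the value of $m$, and $d(1-t)^{d-1}$ is its density.

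### 3.2 Simple bounds for $C_d(\mathbb D_{n,\delta},r)$

**Lemma 2** ([1, Lemma 2])**.** *Let $d\ge2$, $0\le\delta\le1$, $r\ge0$ and $A=(2\delta+1,2\delta-1,\ldots,2\delta-1)\in\mathbb R^d$. Then*
$$
\tfrac12\big[C_{d,\,\boldsymbol{2\delta-1},\,2r}+C_{d,A,2r}\big]\le C_d(\mathbb D_{n,\delta},r)\le C_{d,\,\boldsymbol{2\delta-1},\,2r}.
$$

In [1], each bound is obtained by reflecting pieces of the Voronoi cell and reassembling them into a cube. Appendix B derives both from the inequalities $0\le m\le u_1$.

### 3.3 Weak covering versus full covering

**Theorem 3.** *Fix $0\le\delta\le1$ and $0<\gamma<1$.*

*(a) For every $d\ge2$,*
$$
r_1^2(\mathbb D_{n,\delta})=\max\{d\delta^2,\ d(1-\delta)^2+4\delta\}.
$$

*(b) As $d\to\infty$,*
$$
R_{1-\gamma}(\mathbb D_{n,\delta})\to\sqrt{\big(\delta-\tfrac12\big)^2+\tfrac1{12}},\qquad R_1(\mathbb D_{n,\delta})\to\max\{\delta,1-\delta\}.
$$
*In particular, the first limit is least at $\delta=\frac12$, and $R_{1-\gamma}(\mathbb D_{n,1/2})/R_1(\mathbb D_{n,1/2})\to1/\sqrt3$.*

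See Appendix C for the proof.

Part (b) contains [1, Theorem 4], which is proved there from the bounds of Lemma 2 and the Berry–Esseen theorem. With (1), the weak law of large numbers is enough. Part (a) extends to all $\delta\in[0,1]$ the value $r_1(\mathbb D_{n,1/2})=\sqrt{d+8}/2$ given in [1, 4].

## Appendix A: Proof of Theorem 2

Let $0\le t<1$, and let $W$ be uniform on $[t,1]^k$. Then $(2W-\boldsymbol 1-\boldsymbol t)/(1-t)$ is uniform on $[-1,1]^k$, so for every $a\ge0$
$$
\mathbb P\{\|W-\boldsymbol\delta\|\le a\}=C_{k,\,\boldsymbol z(t),\,2a/(1-t)}. \tag{4}
$$
(This change of scale also appears in [1, Appendix A], where $t$ indexes the slices of a pyramid.)

Write $\varrho=\varrho(X,\mathbb D_{n,\delta})$. By Lemma 1, each value of $b$ has probability $\frac12$, and given either value $U$ is uniform on $[0,1]^d$.

If $b=0$, then $\varrho=\|U-\boldsymbol\delta\|$. Hence (4) with $t=0$ and $k=d$ gives
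$$
\mathbb P\{\varrho\le r\mid b=0\}=C_{d,\,\boldsymbol{2\delta-1},\,2r}.
$$

If $b=1$, we condition on $m$. Its density on $[0,1]$ is $d(1-t)^{d-1}$, because $\mathbb P\{m>t\}=(1-t)^d$. Given $m=t$ and the almost surely unique index at which the minimum occurs, the other coordinates of $U$ form a vector $W$ uniform on $[t,1]^{d-1}$. By (1),
$$
\varrho^2=(t-\delta)^2+\|W-\boldsymbol\delta\|^2+4\delta t=(t+\delta)^2+\|W-\boldsymbol\delta\|^2.
$$
So the event $\varrho\le r$ is impossible if $t>r-\delta$. Otherwise, by (4), its conditional probability is $C_{d-1,\,\boldsymbol z(t),\,h(t)}$. Therefore
$$
\mathbb P\{\varrho\le r\mid b=1\}=d\int_0^\tau C_{d-1,\,\boldsymbol z(t),\,h(t)}\,(1-t)^{d-1}\,dt.
$$
Averaging over the two values of $b$ gives (3). $\square$

## Appendix B: Proof of Lemma 2

By (1) and $0\le m\le u_1$,
$$
\|U-\boldsymbol\delta\|^2\le\varrho^2(X,\mathbb D_{n,\delta})\le\|U-\boldsymbol\delta\|^2+4\delta\,b\,u_1.
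$$
Since $2U-\boldsymbol1$ is uniform on $[-1,1]^d$, the left-hand side is at most $r^2$ with probability $C_{d,\,\boldsymbol{2\delta-1},\,2r}$. This gives the upper bound.

For $b=0$, the right-hand side coincides with the left-hand side. For $b=1$, it equals $\frac14\|Y-A\|^2$, where $Y=(1-2u_1,2u_2-1,\ldots,2u_d-1)$ is uniform on $[-1,1]^d$ and independent of $b$. So the right-hand side is at most $r^2$ with probability $\frac12[C_{d,\,\boldsymbol{2\delta-1},\,2r}+C_{d,A,2r}]$. This gives the lower bound. $\square$

## Appendix C: Proof of Theorem 3

(a) Let $X\in[-1,1]^d$. As $m\le(u_1+\cdots+u_d)/d$, identity (1) gives
$$
\varrho^2(X,\mathbb D_{n,\delta})\le\sum_{i=1}^d\Big[(u_i-\delta)^2+\frac{4\delta u_i}{d}\Big]\le d\max\Big\{\delta^2,\ (1-\delta)^2+\frac{4\delta}{d}\Big\}.
$$
The second inequality holds because each summand is convex in $u_i\in[0,1]$, and so is largest at an endpoint. By (1), the values $d\delta^2$ and $d(1-\delta)^2+4\delta$ are attained at $X=\boldsymbol0$ and $X=(-1,1,\ldots,1)$ respectively.

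(b) Define $\sigma>0$ by $\sigma^2=\mathbb E(u_1-\delta)^2=(\delta-\frac12)^2+\frac1{12}$. By (1), $\varrho^2(X,\mathbb D_{n,\delta})/d$ differs by at most $4/d$ from the average of the bounded i.i.d. variables $(u_i-\delta)^2$. By the weak law of large numbers, it tends to $\sigma^2$ in probability. Thus, for every $0<\eta<\sigma$,
$$
C_d\big(\mathbb D_{n,\delta},(\sigma-\eta)\sqrt d\,\big)\to0,\qquad C_d\big(\mathbb D_{n,\delta},(\sigma+\eta)\sqrt d\,\big)\to1.
$$
As $0<1-\gamma<1$ and the coverage is nondecreasing in $r$, it follows that $r_{1-\gamma}(\mathbb D_{n,\delta})/\sqrt d\to\sigma$. Part (a) gives $r_1(\mathbb D_{n,\delta})/\sqrt d\to\max\{\delta,1-\delta\}$.

Since $n^{1/d}/2=2^{-1/d}\to1$, the normalised radii $R_{1-\gamma}$ and $R_1$ have these same limits. At $\delta=\frac12$ the limits are $1/(2\sqrt3)$ and $1/2$, whose ratio is $1/\sqrt3$. $\square$
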